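\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tT}{\widetilde{\Theta}}

\title{The Round Complexity of Sample-Efficient\\ Distributionally Robust Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $m$ nodes with different data distributions seeks a predictor whose worst-node risk is within $\epsilon$ of the best in a class of VC dimension $d$. If the nodes sample without coordination, this takes about $dm/\epsilon^2$ samples. With unlimited interaction, about $(d+m)/\epsilon^2$ suffice. We determine the trade-off between these extremes up to logarithmic factors. With $r\le c/\epsilon$ rounds of communication, the sample complexity is $\tT\big((d+m+dm/r^3)/\epsilon^2\big)$, and the last term disappears once $r$ exceeds $1/\epsilon$ by logarithmic factors. Hence $\tT(\min\{m^{1/3},d^{1/3},1/\epsilon\})$ rounds are necessary and sufficient for near-optimal sample complexity. The upper bound improves on the previous $\tO(\sqrt m)$ rounds. The lower bound holds for all protocols, with unlimited messages, unlimited computation and improper predictors, whereas earlier polynomial bounds were confined to an oracle model. On paths, rings and tori the same law holds with $r$ equal to the number of gossip rounds divided by the diameter.
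\end{abstract}

\section{Introduction}

When collaborating devices hold data from different populations, a model with small average risk may serve some of them badly. Agnostic federated learning \citep{mohri} therefore minimizes the risk of the worst node. \citet{zecchin} brought this objective to networks without a coordinator and showed that it can be optimized with compressed gossip. Their work, like most that followed, bounds the communication of a particular algorithm. It leaves open how much communication robustness itself requires.

The question has to be asked together with the amount of data. If each of the $m$ nodes draws enough samples to learn its own distribution, about $d/\epsilon^2$, then one exchange solves the robust problem, but collaboration has saved nothing. For the average risk, one exchange also gives the full saving: the nodes split $\tO(d/\epsilon^2)$ samples among themselves and pool them. For the worst-node risk, $\tO((d+m)/\epsilon^2)$ samples still suffice \citep{hjz,zhang,peng}. However, the network must discover which nodes need to supply them, and this takes interaction.

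\citet{hmq} showed that $\tO(\sqrt m)$ rounds are enough. They also proved polynomial lower bounds in an oracle model that captures most existing algorithms. To our knowledge it has remained open whether a learner outside that model could manage with polylogarithmically many rounds. We show that it cannot, and that the correct exponent is $1/3$ (Table~\ref{tab}).

\begin{table}[h]
\centering
\caption{Worst-node learning of a class of VC dimension $d$ on a complete network. Logarithmic factors are omitted.}
\label{tab}
\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
 & Rounds & Samples $\times\,\epsilon^2$ & Lower bound on rounds\\ \midrule
Pooling the data & $1$ & $dm$ & --\\
\citet{zhang} & $1/\epsilon^2$ & $d+m$ & --\\
\citet{hmq} & $\sqrt m$ & $d+m$ & oracle model\\
This work & $\min\{m^{1/3},d^{1/3},1/\epsilon\}$ & $d+m$ & matching, all protocols\\
This work & any $r\le c/\epsilon$ & $d+m+dm/r^3$ & matching, all protocols\\ \bottomrule
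\end{tabular}
\end{table}

\textbf{Contributions:}
\begin{itemize}
\item We give an algorithm that, on any connected network of diameter $D$, uses $rD$ gossip rounds and $\tO((d+m+dm/r^3)/\epsilon^2)$ samples (Theorem~\ref{thm:up}). It applies to VC classes, to finite classes, and to bounded Lipschitz parametric losses, convex or not.
\item We prove that the term $dm/(r^3\epsilon^2)$ is necessary for every protocol (Theorem~\ref{thm:low}). Robustness thus has a polynomial price in rounds that the average risk does not have.
\item Together, these results determine the trade-off between samples and rounds on complete graphs, stars, paths, rings and tori (Corollary~\ref{cor}).
\end{itemize}

\section{Related Work}

\paragraph{Communication-efficient robust learning.} First-order methods for the worst-node objective save communication through local steps \citep{deng}, a Kullback-Leibler regularizer \citep{issaid} or compression \citep{zecchin}. \citet{bai1,bai2} continue this line in the federated and decentralized settings. We place no restriction on the algorithm and count rounds and samples.

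\paragraph{Multi-distribution learning.} \citet{blum} introduced on-demand sampling in the realizable case. In the agnostic case, \citet{hjz} obtained the sample complexity $\tT((d+m)/\epsilon^2)$ for classes of size $2^d$. \citet{ahz} asked for the VC analogue, which was established by \citet{zhang} and, up to a subpolynomial factor, by \citet{peng}. The closest work is \citet{hmq}. Besides the results above, it shows that $r$-round learning in the realizable case takes about $dm^{\Theta(1/r)}/\epsilon$ samples, so that logarithmically many rounds suffice there. Our outer loop builds on the idea, used by \citet{zhang} and \citet{hmq}, of growing each node's sample with its exponential weight and reusing it.

\paragraph{Width reduction and sequential lower bounds.} Our algorithm separates rounds with a small maximal error from rounds that advance a potential. This follows the width reduction of \citet{ckmst}, where a cube root also appears. Our potential is a halving count \citep{littlestone}, and we justify data reuse by description length, as in \citet{dwork}. The lower bound combines a chain of difference constraints, as in \citet{carmon}, with pointer chasing \citep{nw}. Alternate links of the chain are placed on distant nodes, following \citet{scaman}.

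\section{Preliminaries}

\paragraph{Distributed system.} The network is a connected graph $\cG$ on $m\ge2$ nodes with diameter $D$. Node $i$ can draw independent samples from an unknown distribution $P_i$. A protocol runs for $R$ gossip rounds. In each round, every node draws samples one at a time, deciding when to stop from everything it has seen, and then sends arbitrary messages to its neighbors. Shared randomness and unlimited computation are allowed. At the end, node $1$ outputs a predictor. The protocol \emph{uses $N$ samples} if the nodes never draw more than $N$ in total.

\paragraph{Hypothesis class.} Let $\cH$ be a class and $\ell(h,z)$ a loss. We take $\cH$ countable to avoid measurability questions. The \emph{pattern} of $h$ on points $z_1,\dots,z_n$ is the vector $(\ell(h,z_j))_{j\le n}$.

\begin{assumption}\label{ass}
The loss takes values in $[0,1]$, and for an integer $d\ge1$ the class has at most $(n+1)^d$ patterns on any $n$ points.
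\end{assumption}

By Sauer's lemma, this holds for the zero-one loss of a class of VC dimension $d$. It also holds for any class with at most $2^d$ elements. A $G$-Lipschitz loss with values in $[0,1]$ and a parameter in the unit ball of $\mathbb{R}^p$ is covered by passing to a net, with $d=\mathcal{O}(p\log(2+G/\epsilon))$.

\paragraph{Distributionally robust network loss.} Write $f_i(h)=\E_{z\sim P_i}\ell(h,z)$, and $f_\lambda=\sum_i\lambda_if_i$ for a probability vector $\lambda$. Losses and risks extend linearly to mixtures $q$ of hypotheses. Define
\[
\Phi(q)=\max_\lambda f_\lambda(q)=\max_i f_i(q),\qquad \OPT=\inf_{h\in\cH}\Phi(h).
\]
An output is \emph{$\epsilon$-optimal} if $\Phi\le\OPT+\epsilon$. Our algorithm outputs a mixture of hypotheses, as is standard for this problem. Our lower bound allows any randomized classifier.

The letters $c,C$ denote positive absolute constants. The notations $\tO$ and $\tT$ hide powers of $\log(dm/(\epsilon\delta))$, where $\delta$ is the failure probability.

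\section{Few-Round Distributionally Robust Learning Algorithm}

Algorithm~\ref{alg} works in \emph{stages}. At the start of a stage the nodes draw prescribed numbers of samples and flood them through the network, which takes $D$ rounds. All nodes then perform the same computation. The inputs are a guess $v\in[0,1]$ for $\OPT$, a fine accuracy $\eta\in(0,1)$ and an integer $T$. With $C$ sufficiently large, set
\begin{equation}\label{par}
\omega=T\eta,\qquad s=\Big\lceil \frac dT\Big\rceil,\qquad \iota=C\ln\frac{dm}{\eta\delta},\qquad B=\Big\lceil\frac{\iota}{\eta^2}\Big\rceil,\qquad b=\Big\lceil\frac{\iota^2}{\omega^2}\Big\rceil .
\end{equation}
Besides fresh samples that serve for one stage only, the algorithm keeps two kinds of data.

\emph{Training blocks.} Node $i$ holds $u_i\ge1$ training blocks of $B$ samples each. Let $V(u)$ be the set of hypotheses whose empirical loss is at most $v+\eta$ on every one of these blocks. Node $i$ is \emph{active} if $u_i\le s$.

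\emph{Probe blocks.} If $\omega<1$, each node draws $2(s+T)$ probe blocks of $b$ samples in the first stage. They are gradually discarded and never replaced. Given a probability vector $\lambda$ on the active nodes, they define a response $q(\lambda)$ as follows.
\begin{enumerate}
\item Let $Z(\lambda)$ consist of the first $\lfloor s\lambda_i\rfloor+1$ remaining probe blocks of each active node $i$. Let $Y(\lambda)$ consist of all other remaining probe blocks. Write $\hat f_i$ for the empirical loss on node $i$'s part of $Z(\lambda)$, and $\hat f_\lambda=\sum_i\lambda_i\hat f_i$.
\item Partition $V(u)$ into \emph{cells} according to the pattern on $Y(\lambda)$. A cell is \emph{promising} if it contains some $h$ with $\hat f_\lambda(h)\le v+4\omega$.
\item Choose one such $h$ from every promising cell, and let $q(\lambda)$ be their uniform mixture. If no cell is promising, let $q(\lambda)$ be any element of $V(u)$.
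\end{enumerate}

\begin{algorithm}[t]
\small
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Guess $v$, accuracy $\eta$, number $T$ of accepted stages, confidence $\delta$.}
\Output{The average $q_o$ of the $T$ accepted mixtures.}
set $u_i=1$ and $a_i=0$ for all $i$, and draw the probe blocks if $\omega<1$\;
\While{fewer than $T$ stages have been accepted}{
 abort if $2T$ stages have been rejected or $\sum_i(u_i-1)>9d$\;
 each node $i$ completes its $u_i$ training blocks and draws $(T+2)b$ fresh samples\;
 abort if $V(u)$ is empty\;
 \eIf{$\omega\ge1$ or no node is active}{$q\leftarrow$ any element of $V(u)$\;}{
  \For{$j=1,\dots,b$}{
   $\lambda^j_i\propto\exp\big(\omega\sum_{l<j}g^l_i\big)$ on the active nodes, and $q^j\leftarrow q(\lambda^j)$\;
   $g^j_i\leftarrow$ loss of $q^j$ on one unused fresh sample of node $i$\;}
  estimate all the risks $f_{\lambda^j}(q^j)$ from $b$ unused fresh samples per node\;
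  \If{the estimate exceeds $v+7\omega$ for some $\lambda=\lambda^j$}{
   discard $Z(\lambda)$ and set $u_i\leftarrow u_i+\lfloor s\lambda_i\rfloor$ for all $i$\;
   \textbf{reject} this stage and start the next one\;}
  $q\leftarrow\frac1b\sum_j q^j$\;}
 \textbf{accept} $q$, and let $\tilde f_i(q)$ be its average loss on $Tb$ unused fresh samples of node $i$\;
 $a_i\leftarrow a_i+\tilde f_i(q)-v-2\eta$ for all $i$\;
 for each $i$ with $a_i\ge2\omega$, set $u_i\leftarrow2u_i$ and $a_i\leftarrow0$\;}
\caption{Few-round worst-node learning with a guess $v$}
\label{alg}
\end{algorithm}

An active node has discarded at most $(u_i-1)+2T\le s-1+2T$ probe blocks, and a response needs at most $s+1$ more. The supply is therefore sufficient.

\subsection{Comparison with existing algorithms}

Existing methods train on a weighted sample, find the nodes that are served badly, and ask them for more data. The predictor of a single round may have a large error at a node that has supplied little, and many rounds are needed to average this error away.

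Algorithm~\ref{alg} accepts a predictor only if its excess risk is $\mathcal{O}(\omega)$ at \emph{every} node. Since $T$ predictors are averaged, the coarse accuracy $\omega=T\eta$ suffices, which saves a factor $T^2$ in samples. A stage is also allowed to fail, provided that it lowers the logarithm of the number of surviving patterns by $d/T$. The probes then only have to resolve complexity $d/T$, which saves a third factor $T$. New probes in every stage would forfeit this last factor. The main step of the analysis shows that one probe sample can serve all stages.

\subsection{Upper Bound}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass} hold, let $\epsilon,\delta\in(0,1/2)$, and let $r\ge1$ be an integer. On every connected network there is a protocol with at most $rD$ gossip rounds that uses
\[
\tO\left(\frac{1}{\epsilon^2}\Big(d+m+\frac{dm}{r^3}\Big)\right)
\]
samples and, with probability at least $1-\delta$, gives all nodes the same $\epsilon$-optimal mixture. If $r\ge C\epsilon^{-1}\log(2d)\log(1/\epsilon)$, then $\tO((d+m)/\epsilon^2)$ samples suffice.
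\end{theorem}

The proof is in Appendix~\ref{app:up}. It runs Algorithm~\ref{alg} inside a binary search over $v$.

\subsection{Lower Bound}

\begin{theorem}\label{thm:low}
Suppose that $\cG$ contains two sets of at least $m/16$ nodes each, at distance $D_0\ge1$ from each other, and let $r=\lceil R/D_0\rceil$. Assume that $r\le1/(240\epsilon)$, $m\ge4800r$ and $d\ge60r\log_2m$. Then there is a class of at most $2^d$ binary classifiers with the following property. If an $R$-round protocol uses $N$ samples and, for all distributions, outputs an $\epsilon$-optimal randomized classifier with probability at least $1/4$, then
\[
N\ge c\,\frac{dm}{r^3\epsilon^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. The nodes are arranged in many hidden chains of length $\Theta(r)$, and only one chain matters. Serving a node of that chain hurts its successor, so the learner must follow the chain to its end. Each link is protected by a key of $\Theta(d/r)$ bits, which is visible only through a label bias of order $r\epsilon$. A link therefore stays hidden until one of its endpoints has drawn about $d/(r^3\epsilon^2)$ samples. With too few rounds to follow the chain, a constant fraction of all nodes must draw that many.

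Call a network \emph{balanced} if it has two sets as in Theorem~\ref{thm:low} with $D_0\ge D/8$. Complete graphs, stars, paths, rings and square two-dimensional tori are balanced. Let $N^*$ be the least number of samples with which every class satisfying Assumption~\ref{ass} can be learned $\epsilon$-optimally in $R$ rounds, with probability $0.99$.

\begin{corollary}\label{cor}
On a balanced network, let $d\ge3$, $\epsilon\le1/100$ and $r=R/D\ge1$. Then
\[
N^*=\begin{cases}
\tT\big((d+m+dm/r^3)/\epsilon^2\big)&\text{if } r\le c/\epsilon,\\[2pt]
\tT\big((d+m)/\epsilon^2\big)&\text{if } r\ge C\epsilon^{-1}\log(2d)\log(1/\epsilon).
\end{cases}
\]
In particular, $\tT\big(D\min\{m^{1/3},d^{1/3},1/\epsilon\}\big)$ gossip rounds are necessary and sufficient to learn from $\tO((d+m)/\epsilon^2)$ samples.
\end{corollary}

For $d\ge m$ and $\epsilon\le m^{-1/3}$, this is about $m^{1/3}$ rounds on a star, $m^{5/6}$ on a torus and $m^{4/3}$ on a ring. For the average risk, $D$ rounds suffice in each case.

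\section{Conclusion}

We determined, up to logarithmic factors, how many rounds of communication are needed to obtain the statistical benefit of collaboration under the worst-node objective. The excess sample cost falls with the cube of the number of rounds and vanishes after about $1/\epsilon$ rounds. The upper bound is information-theoretic: the algorithm enumerates patterns and exchanges raw samples. It remains open whether the same trade-off can be attained with an optimization oracle and compressed messages, and what the trade-off is on unbalanced networks.

\appendix
\section{Appendix}

\subsection{Useful inequalities}

\begin{proposition}\label{prop:uc}
Let $z_1,\dots,z_n$ be independent, not necessarily identically distributed. Fix a subclass $\mathcal{C}\subseteq\cH$, weights $\alpha\in\mathbb{R}^n$ and $x>0$. Let $\Pi$ be the random number of patterns of $\mathcal{C}$ on these points. With probability at least $1-e^{-x}$,
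\[
\sup_{h\in\mathcal{C}}\Big|\sum_j\alpha_j\big(\ell(h,z_j)-\E\,\ell(h,z_j)\big)\Big|\le C_0\|\alpha\|_2\sqrt{1+x+\ln\Pi},
\]
where $C_0$ is an absolute constant.
\end{proposition}

This is the empirical Rademacher bound \citep{bm}. By McDiarmid's inequality, the supremum and the empirical Rademacher average are each within $\mathcal{O}(\|\alpha\|_2\sqrt{1+x})$ of their means. Symmetrization bounds the first mean by twice the second. Massart's lemma bounds the empirical Rademacher average by $\|\alpha\|_2\sqrt{2\ln(2\Pi)}$.

\begin{proposition}[{\citealp[Theorem 2.2]{cbl}}]\label{prop:hedge}
For gains $g_i^j\in[0,1]$ of at most $m$ experts and weights $\lambda_i^j\propto\exp(\omega\sum_{l<j}g^l_i)$,
\[
\max_i\sum_{j=1}^b g_i^j\le\sum_{j=1}^b\langle\lambda^j,g^j\rangle+\frac{\ln m}{\omega}+\frac{\omega b}{8}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:up}: Upper bound}\label{app:up}

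Set $\eta=\epsilon/(52\log_2(20d))$ and $K=\lceil\log_2(2/\epsilon)\rceil$. If $r<3K$, draw $\tO(d/\epsilon^2)$ samples at every node and minimize the largest empirical risk. By Proposition~\ref{prop:uc}, this single stage meets the claimed bound. If $r\ge3K\lceil1/\eta\rceil$, take $T=\lceil1/\eta\rceil$. In the remaining case take $T=\min\{\lfloor r/(3K)\rfloor,d\}$, so that $T\eta<1$.

To test a guess $v$, run Algorithm~\ref{alg} with confidence $\delta/(2K)$. Estimate $\Phi(q_o)$ to within $\epsilon/8$, with the same confidence, from $\tO(1/\epsilon^2)$ further samples per node. These can be drawn in the first stage of the run. The guess passes if the run does not abort and the estimate is at most $v+3\epsilon/8$.

By Lemma~\ref{lem:run} below, except with probability $\delta/K$, a guess $v>\OPT$ passes and a passing guess has $\Phi(q_o)\le v+\epsilon/2$. Bisect $[0,1]$ for $K$ steps, moving the upper end to a passing guess and the lower end to a failing one. The lower end stays at most $\OPT$. We always hold a predictor whose risk is at most the upper end plus $\epsilon/2$, starting from an arbitrary hypothesis. The final interval has length at most $\epsilon/2$, so this predictor is $\epsilon$-optimal. There are at most $3TK\le r$ stages, and Lemma~\ref{lem:run} gives the sample bounds. \qed

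\begin{lemma}\label{lem:run}
Suppose that either $T\le d$ and $T\eta<1$, or $T=\lceil1/\eta\rceil$. Algorithm~\ref{alg} always uses at most $3T$ stages and $\mathcal{O}(\iota^2\eta^{-2}(d+m+dm/T^3))$ samples. In the second case the term $dm/T^3$ is absent. If $v>\OPT$, then with probability at least $1-\delta$ the algorithm does not abort and
\[
\Phi(q_o)\le v+13\eta\log_2(20d).
\]
\end{lemma}

\begin{proof}
There are at most $(m+9d)B$ training samples, $3T(T+2)mb$ fresh samples and, if $\omega<1$, $2m(s+T)b$ probe samples. With (\ref{par}), this gives the cost. For the rest, work on the events of Lemmas~\ref{lem:train}, \ref{lem:fresh} and \ref{lem:unlucky} below.

\emph{The number of training blocks.} For each node, divide the accepted stages into periods, where a period is completed when $u_i$ is doubled. By Lemma~\ref{lem:fresh}(c), the sum of $f_i(q)-v-2\eta$ over a completed period is at least $\omega$. Let $u^0$ be the value of $u_i$ just after the preceding doubling, or $1$ for the first period. Summing (\ref{star}) over the at most $T$ accepted stages gives
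\[
\omega\sum_{\text{completed periods of all nodes}}u^0\le Td\eta=d\omega .
\]
At most $2T$ rejections occur, and they add at most $2Ts\le4d$ blocks. (There are none if $\omega\ge1$.) A doubling adds $u^0$ blocks, plus as many as rejections have added at that node since the preceding doubling. Hence $\sum_i(u_i-1)\le d+2\cdot4d=9d$ throughout. In particular $u_i\le10d$, and $V(u)$ is never empty.

\emph{The number of rejections.} Let $\Pi$ be the number of patterns of $V(u)$ on the remaining probe points. It never increases, and $1\le\Pi\le e^{d\iota}$ by Assumption~\ref{ass}. By Lemma~\ref{lem:unlucky}, fewer than $T$ rejections are unlucky. By Lemma~\ref{lem:drop}, each other rejection divides $\Pi$ by more than $e^{s\iota}\ge e^{d\iota/T}$, so there are fewer than $T$ of those. The algorithm therefore does not abort.

\emph{Accuracy.} Each node has at most $1+\log_2(10d)=\log_2(20d)$ periods, including an incomplete one. Before the last stage of a period, its counter is below $2\omega$. By Lemma~\ref{lem:fresh}(b) and (c), the sum of $f_i(q)-v-2\eta$ over the period is at most $2\omega+\omega+9\omega$. Thus $f_i(q_o)\le v+2\eta+12(\omega/T)\log_2(20d)$, and $\omega/T=\eta$.
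\end{proof}

In what follows, we regard each node's training blocks as the initial part of an infinite sequence drawn in advance, and we assume $v>\OPT$.

\begin{lemma}\label{lem:train}
With probability at least $1-\delta/3$, the set $V(u)$ is nonempty whenever $\max_iu_i\le10d$, and for every $u$ and every mixture $q$ of elements of $V(u)$,
\begin{equation}\label{star}
\sum_iu_i\big(f_i(q)-v-2\eta\big)_+\le d\eta .
\end{equation}
\end{lemma}

\begin{proof}
Fix $h^*$ with $\Phi(h^*)\le v$. By Hoeffding's inequality, it passes the first $10d$ blocks of all nodes except with probability $10dm\,e^{-2\iota}$.

Let $F_{i,l}(h)$ be the empirical loss on block $l$ of node $i$. There are at most $(m+1)^d$ nonnegative integer vectors $k$ with $\sum_ik_i\le d$. For each of them, apply Proposition~\ref{prop:uc} to the first $k_i$ blocks of every node $i$, with weights $1/B$. Here $\|\alpha\|_2^2\le d/B$ and $\ln\Pi\le d\ln(dB+1)$, and we take $x=d\ln(m+1)+\ln(6/\delta)$. For $C$ large, with probability at least $1-\delta/6$, all such $k$ and all $h$ satisfy
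\begin{equation}\label{blocks}
\sum_i\sum_{l\le k_i}\big(f_i(h)-F_{i,l}(h)\big)\le d\eta .
\end{equation}

Let $h\in V(u)$ and $I=\{i:f_i(h)>v+2\eta\}$. For $i\in I$ and $l\le u_i$, we have $f_i(h)-F_{i,l}(h)\ge f_i(h)-v-\eta>\eta$. If $\sum_{i\in I}u_i\ge d$, a vector $k\le u$ supported on $I$ with sum $d$ would violate (\ref{blocks}). We may therefore apply (\ref{blocks}) with $k_i=u_i$ on $I$ and $k_i=0$ elsewhere. This gives (\ref{star}) for $h$, and convexity extends it to mixtures.
\end{proof}

\begin{lemma}\label{lem:fresh}
There is an event of probability at least $1-\delta/3$ on which, if (\ref{star}) holds:
\begin{enumerate}
\item[(a)] in every rejected stage, the selected $\lambda$ has $f_\lambda(q(\lambda))>v+6\omega$;
\item[(b)] every accepted mixture has $\Phi(q)\le v+9\omega$;
\item[(c)] for every node and every interval of consecutive accepted stages, $|\sum(\tilde f_i(q)-f_i(q))|\le\omega$.
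\end{enumerate}
\end{lemma}

\begin{proof}
Each fresh sample is independent of the mixtures evaluated on it. Since $\omega^2b\ge\iota^2$, the Azuma--Hoeffding inequality and a union bound give (c). They also give, in every stage, that all $b$ estimates of $f_{\lambda^j}(q^j)$ are accurate to $\omega$, and that
\[
\Big|\sum_j\big(g_i^j-f_i(q^j)\big)\Big|\le\frac{\omega b}4\quad\text{for active } i,\qquad
\Big|\sum_j\big(\langle\lambda^j,g^j\rangle-f_{\lambda^j}(q^j)\big)\Big|\le\frac{\omega b}4 .
\]
Claim (a) follows from the accuracy of the estimates. Claim (b) is trivial if $\omega\ge1$. Otherwise, an inactive node has $f_i(q)\le v+2\eta+d\eta/s\le v+3\omega$ by (\ref{star}). For an active node, Proposition~\ref{prop:hedge} and the two displayed bounds give $f_i(q)\le\frac1b\sum_jf_{\lambda^j}(q^j)+\omega$. In an accepted stage, every term of this average is at most $v+8\omega$.
\end{proof}

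It remains to analyze rejections, so let $\omega<1$. Consider a rejection with weights $\lambda$, and write $k_i=\lfloor s\lambda_i\rfloor$, $Z=Z(\lambda)$ and $Y=Y(\lambda)$. Let $W$ be the polytope of probability vectors $\mu$ on the active nodes with $\mu_i\le(k_i+1)/s$. It contains $\lambda$. We use three definitions:
\begin{itemize}
\item A cell is \emph{regular} if $|\hat f_\mu(h)-f_\mu(h)|\le\omega$ for all its elements $h$ and all $\mu\in W$.
\item A cell is \emph{rich} if it has more than $e^{2s\iota}$ patterns on $Z$.
\item The rejection is \emph{unlucky} if more than a fraction $e^{-2s\iota}$ of the cells are neither regular nor rich.
\end{itemize}
These notions depend on $\lambda$ only through the integer vector $k$.

\begin{lemma}\label{lem:drop}
Assume (\ref{star}) and Lemma~\ref{lem:fresh}(a). Let $\Pi$ and $\Pi'$ be the numbers of patterns of $V(u)$ on the remaining probe points before and after a rejection that is not unlucky. Then $\Pi'<e^{-s\iota}\Pi$.
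\end{lemma}

\begin{proof}
The numbers of patterns of the cells on $Z$ add up to $\Pi$. So there are at most $\Pi$ cells, and at most $e^{-2s\iota}\Pi$ of them are rich. Hence at most $2e^{-2s\iota}\Pi$ cells are irregular. Suppose that $\Pi'\ge e^{-s\iota}\Pi$. Then the number of irregular cells is at most $2e^{-s\iota}\Pi'\le\omega\Pi'/2$.

The new block counts satisfy $u_i'\ge k_i+1\ge s\lambda_i$. By (\ref{star}), every $h\in V(u')$ has
\[
f_\lambda(h)\le v+2\eta+d\eta/s\le v+3\omega .
\]
Exactly $\Pi'$ cells meet $V(u')$, and each regular one among them is promising. There are thus at least $\Pi'/2$ promising cells, and at most a fraction $\omega$ of the promising cells are irregular. The element chosen from a regular promising cell has $f_\lambda\le v+5\omega$. Therefore $f_\lambda(q(\lambda))\le v+6\omega$, which contradicts Lemma~\ref{lem:fresh}(a).
\end{proof}

\begin{lemma}\label{lem:unlucky}
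With probability at least $1-\delta/3$, every initial part of the run that ends with $\sum_i(u_i-1)\le9d$ contains fewer than $T$ unlucky rejections.
\end{lemma}

\begin{proof}
Condition on all training sequences. A \emph{script} records, for each of at most $3T$ stages, whether the stage is rejected and by how much each $u_i$ grows. The number of scripts with total growth at most $9d$ is at most $2^{3T+1}(3Tm+1)^{9d}\le e^{d\iota}$.

Fix a script. For its $j$th rejection, it determines $V(u)$, the active nodes, the vector $k$, and the positions of the probe blocks that form $Z_j$ and $Y_j$. It therefore defines an event $U_j$ that this rejection is unlucky. We bound these events under the original product law of the probe data, without conditioning on the run following the script.

Condition on the data in $Y_j$. This fixes the cells, and the data in $Z_j$ remain independent. All coordinates of a vertex of $W$ are multiples of $1/s$, so $W$ has at most $m^s\le e^{s\iota}$ vertices. For a vertex $\mu$, the estimate $\hat f_\mu$ has weights with
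\[
\|\alpha\|_2^2=\sum_i\frac{\mu_i^2}{(k_i+1)b}\le\frac1{sb}.
\]
Apply Proposition~\ref{prop:uc} to one cell and one vertex, with $x=100s\iota$. If the cell is not rich, the resulting bound is at most $C_0\sqrt{103\iota/b}\le\omega$. By convexity, regularity need only be checked at the vertices. So a given cell is neither regular nor rich with probability at most $e^{-99s\iota}$. Markov's inequality gives
\[
\Pr(U_j\mid\text{data in }Y_j)\le e^{-97s\iota}.
\]

For $j'>j$, the event $U_{j'}$ is determined by the data in $Y_j$. Indeed, $Z_j$ has been discarded, and the sets $V(u)$ do not involve probe data. We can therefore integrate out $Z_1,Z_2,\dots$ in turn. Any $T$ specified events $U_j$ occur together with probability at most $e^{-97sT\iota}\le e^{-97d\iota}$. A union bound over the scripts and the at most $2^{2T}$ choices of rejections completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}: Lower bound}\label{app:low}

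Set
\[
L=4r+1,\qquad g=\Big\lfloor\frac m{48r}\Big\rfloor,\qquad M=2^{\lfloor d/L\rfloor},\qquad\beta=24L\epsilon,\qquad n_0=\Big\lfloor\frac{\ln M}{4\beta^2}\Big\rfloor .
\]
The assumptions give $g\ge100$, $M\ge m^6$ and $\beta\le1/2$. We show that a protocol using $N\le gr(n_0+1)/100$ samples succeeds with probability less than $1/4$. This suffices, because $gr\ge m/96$ and $n_0+1\ge cd/(r^3\epsilon^2)$.

\paragraph{The class.} A feature is a pair $(t,z)$ with $t\in\{0,\dots,L\}$ and $z\in\{\pm1\}^M$. Labels are $y\in\{\pm1\}$. A hypothesis $h\in[M]^L$ predicts $z_{h_t}$ on $(t,z)$, with the convention $h_0=1$. There are $M^L\le2^d$ hypotheses.

Let $Q(t,a,\gamma)$ be the law of $((t,z),y)$ with $z$ uniform and $\E[y\mid z]=\gamma z_a$. For a randomized classifier with mean prediction $\phi(t,z)\in[-1,1]$, put $\hat\phi(t,a)=\E_z[\phi(t,z)z_a]$. Its error under $Q(t,a,\gamma)$ is $(1-\gamma\hat\phi(t,a))/2$. By Bessel's inequality,
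\begin{equation}\label{bessel}
\textstyle\sum_a\hat\phi(t,a)^2\le1 .
\end{equation}

\paragraph{The distributions.} Call the two distant sets $S_1$ and $S_2$. Choose $L$ disjoint layers of $g$ nodes, with the odd layers in $S_1$ and the even layers in $S_2$. Join consecutive layers by independent uniform perfect matchings, which are unrelated to the edges of $\cG$. Fix a node $p_1$ in the first layer, and let $p_1,\dots,p_L$ be the chain that starts there. Give every layer node $j$ an independent uniform key $\kappa_j\in[M]$. A node $j$ in layer $t\ge2$ with predecessor $j^-$ has the distribution
\[
P_j=\tfrac13Q(0,1,1)+\tfrac13Q(t,\kappa_j,\beta)+\tfrac13Q(t-1,\kappa_{j^-},-\beta).
\]
In the first layer, the last component is replaced by $Q(0,1,-\beta)$ for $p_1$ and by $Q(0,1,0)$ for the other nodes. Nodes outside the layers, of which there is at least one, have the distribution $\frac13Q(0,1,1)+\frac23Q(0,1,0)$.

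\paragraph{A good classifier identifies the end of the chain.} Except with probability $m^2/M<0.01$, all keys are distinct. In that case the hypothesis $(\kappa_{p_1},\dots,\kappa_{p_L})$ has error $1/3$ at every node. Let $\phi$ be $\epsilon$-optimal, and write $x_0=\hat\phi(0,1)$ and $x_t=\hat\phi(t,\kappa_{p_t})$. A node outside the layers forces $x_0\ge1-6\epsilon$, and node $p_t$ forces
\[
x_0+\beta(x_t-x_{t-1})\ge1-6\epsilon .
\]
Since $x_0\le1$, we get $x_t\ge x_{t-1}-1/(4L)$, and hence $x_L\ge3/4-6\epsilon\ge1/2$. By (\ref{bessel}), the list of last-layer nodes $j$ with $\hat\phi(L,\kappa_j)\ge1/2$ has at most four elements. It contains $p_L$.

\paragraph{Few samples hide the matchings.} Generate each node's samples from one independent tape per mixture component, with independent coins choosing the tape for each draw. The coins, and the tapes that involve no key, have known laws. Call the first $n_0$ entries of all other tapes the \emph{shallow data}. A node reads beyond these entries only after it has drawn $n_0$ samples.

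Fix the matchings. Each key governs at most two tapes, one at its owner and one at the owner's successor. The shallow data of different keys are independent. Relative to the uniform law on the pairs $(z,y)$, the shallow data of one key have density $M^{-1}\sum_a\prod_l(1\pm\beta y^lz^l_a)$, with at most $2n_0$ factors. Their chi-squared divergence from the uniform law is therefore at most
\[
\frac{(1+\beta^2)^{2n_0}-1}{M}\le M^{-1/2}.
\]
So all shallow data together have relative entropy at most $mM^{-1/2}\le m^{-2}$ from the uniform law. By Pinsker's inequality, the total variation distance is below $0.01$.

Now modify the experiment. Draw the shallow data uniformly, independently of the matchings. Then draw each key from its posterior given the shallow data of its tapes, and continue the tapes according to the keys. Only the marginal law of the shallow data has changed, so the probability of any event changes by less than $0.01$.

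\paragraph{Reduction to a query problem.} The modified experiment can be simulated by an algorithm that accesses the matchings only through queries, where querying a node reveals its predecessor and successor. The simulator draws the shallow data at the start. It also draws the last-layer keys, whose posteriors do not involve the matchings. When a layer node asks for its $(n_0+1)$st sample, the simulator queries that node. It now knows which tapes belong to the node's keys, so it can draw these keys if it has not yet done so, and continue the node's tapes. It makes at most $N/(n_0+1)\le gr/100$ queries.

Divide the $R$ rounds into $r$ phases of at most $D_0$ rounds. A sample drawn in $S_2$ cannot affect a sampling decision in $S_1$ during the same phase, and conversely. In each phase, the simulator can thus make all its queries to odd layers first, and then all its queries to even layers. At the end, it outputs the list defined above if the list has at most four elements. By Lemma~\ref{lem:chase}, its output contains $p_L$ with probability at most $0.16$. The protocol therefore succeeds with probability at most $0.16+0.01+0.01<1/4$. \qed

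\begin{lemma}\label{lem:chase}
Suppose that an adaptive randomized algorithm makes at most $n\le gr/100$ queries, in at most $2r$ consecutive runs, each confined to layers of one parity. If it outputs at most four nodes, then $p_L$ is among them with probability at most $0.16$.
\end{lemma}

\begin{proof}
Whenever more than $g/2$ edges of a matching have been revealed, reveal the rest of that matching for free. Each query reveals at most two edges, so this happens to at most $4n/g$ matchings. Given the history, the matchings are independent and uniform among their completions.

The \emph{frontier} is the last node that can be reached from $p_1$ along revealed edges. If it is $p_t$ with $t<L$, then $p_{t+1}$ is uniform on at least $g/2$ nodes and independent of the later matchings. These matchings are bijections. Hence every node in a layer beyond the frontier lies on the chain with conditional probability at most $2/g$.

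Let $X$ count the chain edges that are first revealed either for free or by a query beyond the frontier. Then
\[
\E X\le\frac{4n}g+2\cdot\frac{2n}g\le0.08\,r .
\]
Every other revealed chain edge comes from a query at the frontier, which reveals one new chain edge. Two successive frontier queries in the same run are at least two layers apart, so an edge counted by $X$ lies between them. There are thus at most $2r+X$ frontier queries, and at most $2r+2X$ chain edges are revealed in all.

Revealing all $L-1=4r$ chain edges requires $X\ge r$, which has probability at most $0.08$. Otherwise the frontier ends before the last layer, and four nodes contain $p_L$ with conditional probability at most $8/g\le0.08$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

The upper bounds follow from Theorem~\ref{thm:up} with $\lfloor R/D\rfloor$ stages.

The bound $N^*\ge c(d+m)/\epsilon^2$, for any number of rounds, is known \citep{hjz}. We recall why it holds for unrestricted classifiers. Giving all nodes the same distribution yields the classical bound $cd/\epsilon^2$ \citep[Theorem 5.2]{ab}. For the term in $m$, take the class of Appendix~\ref{app:low} with $L=1$, $M=8$ and $\beta=24\epsilon$. Run the protocol with the distribution $\frac13(Q(0,1,1)+Q(0,1,0)+Q(1,1,0))$ at every node. Some node draws at most $N/m$ samples in expectation. By (\ref{bessel}), some key $\kappa$ has $\Pr(\hat\phi(1,\kappa)\ge1/2)\le1/2$. Change that node's distribution to $\frac13(Q(0,1,1)+Q(0,1,-\beta)+Q(1,\kappa,\beta))$. As before, success now forces $\hat\phi(1,\kappa)\ge1/2$. The relative entropy between the two experiments is $\mathcal{O}(\beta^2N/m)$, so Pinsker's inequality gives $N\ge cm/\epsilon^2$.

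Finally, on a balanced network, $r'=\lceil R/D_0\rceil$ lies between $r$ and $9r$. Let $r\le c/\epsilon$. If $m\ge4800r'$ and $d\ge60r'\log_2m$, Theorem~\ref{thm:low} supplies the term $dm/(r^3\epsilon^2)$. If either condition fails, then $dm/r^3=\mathcal{O}(d+m\log m)$, and the preceding bound already covers this term up to a logarithm. The statement about rounds follows because $dm/(d+m)$ is within a factor two of $\min\{d,m\}$. \qed

\end{document}
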